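# How much information can graphlet features keep?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to speed up the graphlet kernel is to replace its isomorphism test by a cheaper feature map, such as Gaussian or optical random features. We determine how much information the best possible map keeps. On graphs with at most $v$ nodes, no map improves on the isomorphism test. For every kernel on $k$-graphlets, there are two graphs that a single graphlet tells apart, but whose squared Maximum Mean Discrepancy (MMD) is at most $\min\{v^k,2^{k(k-1)/2}\}^{-1+\varepsilon}$, provided $k$ and $\log v/\log k$ are large. The exponent is optimal. We also obtain the trade-off between features and samples, and a lower bound for learned features. On stochastic block models with $q$ communities and edge probabilities bounded away from 0 and 1, the answer changes. The squared distance of the graphlet kernel is always $e^{-\Omega(k^2)}$, whereas Gaussian features guarantee $e^{-\tilde O(k^{3/2}\sqrt{\log q})}$ for all pairs at total variation distance at least $q^{-k}$. No kernel improves this exponent by more than a factor $O(\log k)$.

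## 1. Introduction

Many methods for graph classification describe a graph by its small induced subgraphs, called *graphlets*. The graphlet kernel [2] samples subgraphs on $k$ nodes, identifies each one up to isomorphism, and compares the resulting histograms. These histograms have about $2^{k^2/2}$ bins, which confines the method to very small $k$.

Ghanem, Keriven and Tremblay [1] proposed to average a feature map $\varphi$ over the sampled graphlets instead, and to train a linear classifier on the averages. They call this Graphlet Sampling and Averaging (GSA-$\varphi$). They take for $\varphi$ kernel random features [3], in particular those computed by an Optical Processing Unit (OPU) [4], and show that distances between averages concentrate around an MMD [5]. Their aim is to lower the cost of the graphlet kernel without losing information. They also ask how the MMD behaves on Stochastic Block Models (SBMs).

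For a characteristic kernel, distinct graphlet distributions have a positive MMD. The margin of the classifier, however, depends on how large the MMD is. Earlier work on expressivity shows that complete graph kernels are as hard as graph isomorphism [6], and that particular kernels miss particular properties [7]. Lower bounds for all feature maps are known for parities and other families of orthogonal functions [8, 9, 10], and related bounds exist for graph neural networks [11]. They do not transfer directly, because few distributions on graphlets come from a graph. For instance, the densities of edges and 4-cycles can already force the whole distribution [12]. A well-chosen kernel might therefore exploit these constraints.

This paper answers the following question: if two graphlet distributions are far apart, how far apart can the best feature map keep them? On arbitrary graphs, the constraints do not help, and the isomorphism test is essentially optimal. On SBMs, Gaussian random features are better than the isomorphism test by a factor $e^{\Omega(k^2)}$, and they are nearly optimal in the exponent. To our knowledge, these are the first matching bounds in either setting.

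## 2. Background

### 2.1. Graphlets and samplers

Let $K=\binom k2$, and let $\bar{\mathfrak H}$ be the set of the $\bar N_k=2^K$ graphs on $\{1,\dots,k\}$. The number of their isomorphism types is $N_k=\bar N_k^{1-o(1)}$. A tuple $x$ of $k$ distinct nodes of a graph $\mathcal G$ induces a graphlet $\mathcal G[x]\in\bar{\mathfrak H}$. We write $S_k(\mathcal G)$ for its law when $x$ is drawn by one of two samplers:

- the *uniform* sampler draws $x$ uniformly;
- the *random walk* (RW) sampler lists the first $k$ distinct nodes visited by a simple random walk started at a uniform node.

For a measure $p$ on $\bar{\mathfrak H}$, put $p(g)=\sum_Fp(F)g(F)$. The total variation distance is $\mathrm{TV}(p,p')=\frac12\|p-p'\|_1$.

We call $\mathcal G,\mathcal G'$ *separated* if some set of graphlets, closed under isomorphism, has probability at most $k^{-k}$ under $S_k(\mathcal G)$ and at least $1-k^{-k}$ under $S_k(\mathcal G')$. The type of one sampled graphlet then identifies the graph, with error probability at most $k^{-k}$.

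### 2.2. Averaged features and the MMD

Given $\varphi:\bar{\mathfrak H}\to\mathbb R^m$, GSA-$\varphi$ draws $F_1,\dots,F_s$ independently from $S_k(\mathcal G)$ and represents $\mathcal G$ by
$$\hat{\mathbf f}_{\mathcal G}=s^{-1}\textstyle\sum_i\varphi(F_i).$$

A *kernel* is a positive semidefinite function $\kappa$ on $\bar{\mathfrak H}^2$, normalized so that $\kappa(F,F)\le1$. With $\delta=p-p'$,
$$\mathrm{MMD}^2(p,p')=\textstyle\sum_{F,F'}\delta(F)\delta(F')\kappa(F,F').$$
If $\varphi$ consists of random features of $\kappa$, this is the mean squared distance between the two expected representations.

We refer to three maps from [1]:

- $\varphi^{match}$, the one-hot encoding of the isomorphism type, which gives the graphlet kernel;
- $\varphi_{Gs}$, the Gaussian map with variance $\sigma^2$, whose kernel is $e^{-\sigma^2 d_H(F,F')}$, where $d_H$ counts the pairs of nodes on which $F$ and $F'$ differ;
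- $\varphi_{OPU}$, whose coordinates are quadratic polynomials in the adjacency matrix.

## 3. Information loss of graphlet features

Theorems 1–3 hold for both samplers.

### 3.1. Arbitrary graphs

For graphs with at most $v$ nodes, define
$$D=\min\{v^k,\bar N_k\}.$$
This is the cost of the better of two exhaustive methods: listing all tuples of nodes, or listing all graphlets.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $B$ such that the following holds for $k\ge B$ and $v\ge k^B$. For every kernel $\kappa$, there are two graphs $\mathcal G,\mathcal G'$ with at most $v$ nodes such that*

1. *$\mathcal G$ and $\mathcal G'$ are separated;*
2. *$S_j(\mathcal G)=S_j(\mathcal G')$ for all $j\le(1-\varepsilon)k$;*
3. *$\mathrm{MMD}^2(S_k(\mathcal G),S_k(\mathcal G'))\le D^{-1+\varepsilon}$.*

*Proof.* See Appendix A. ∎

The exponent $-1$ is optimal. If $\mathrm{TV}\ge1/2$, then $\|\delta\|_1\ge1$, and $\delta$ has at most $2D$ nonzero entries. Hence $\|\delta\|_2^2\ge1/(2D)$. For the uniform sampler, the same argument applies to histograms of isomorphism types, that is, to $\varphi^{match}$. For either sampler, the Gaussian kernel with $\sigma^2=\ln(2K)$ gives $\mathrm{MMD}^2\ge1/(4D)$, since its smallest eigenvalue is $(1-e^{-\sigma^2})^K\ge1/2$.

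An SVM with weight vector $\mathbf w$ in the feature space of $\kappa$ has average hinge loss at least $1-\|\mathbf w\|\,\mathrm{MMD}/2$ on these two graphs, whatever $s$ is. It thus needs weights of norm about $\sqrt D$ to perform a task for which one graphlet suffices. This already happens on graphs of size polynomial in $k$.

Non-isomorphic graphs with equal subgraph counts are classical [13], and are used in lower bounds for subgraph sampling [14]. Theorem 1 also needs almost disjoint distributions at size $k$, and a difference that no kernel can anticipate. We obtain both by applying the parity twist of Cai, Fürer and Immerman [15] to a random Tanner code [16].

### 3.2. Features versus samples

A small MMD could be harmless if the features also had a small variance. To account for this, consider Fisher's ratio
$$J=\sup_{\mathbf w\in\mathbb R^m}\frac{\big(\mathbb E\,\mathbf w^T\hat{\mathbf f}_{\mathcal G}-\mathbb E\,\mathbf w^T\hat{\mathbf f}_{\mathcal G'}\big)^2}{\operatorname{Var}\mathbf w^T\hat{\mathbf f}_{\mathcal G}+\operatorname{Var}\mathbf w^T\hat{\mathbf f}_{\mathcal G'}},$$
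where $\varphi$ is fixed and $0/0=0$. With equally likely labels $\pm1$, the best affine predictor has square loss $2/(2+J)$, while the zero predictor has loss 1.

**Theorem 2.** *Let $\varepsilon\in(0,1)$ and let $k$ be large enough in terms of $\varepsilon$.*

1. *For every random map $\varphi:\bar{\mathfrak H}\to\mathbb R^m$, bounded or not, there are two separated graphs with at most $4^k$ nodes such that $\mathbb E_\varphi J\le ms\,\bar N_k^{-1+\varepsilon}$ for all $s$.*
2. *Let $m\le\bar N_k$ be a power of two. There is a random map $\varphi$ whose values have one nonzero coordinate, computable in time $\mathrm{poly}(k)$, with the following property. For any two graphlet distributions with $\mathrm{TV}\ge1/2$, with probability at least $1/12$ we have $J\ge ms/(24\bar N_k)$, and some linear classifier has error at most $\exp(-ms/(96\bar N_k))$.*

*Proof.* See Appendix B. ∎

A constant signal-to-noise ratio on all separated pairs therefore costs $ms=N_k^{1\pm o(1)}$. The map in part 2 is a form of feature hashing [17], and its analysis follows the idea of domain compression [18]. Concatenating independent copies raises its success probability.

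Consequently, a device that computes $m$ features in unit time saves at most a factor of about $m$ in the worst case. Hashing achieves the same saving per graphlet on an ordinary computer.

### 3.3. Learned features

The features could also be fitted to the data. We model this with statistical queries [8]. A *learner* chooses functions $g_1,\dots,g_m:\bar{\mathfrak H}\to[-1,1]$ in turn, using private randomness and the earlier answers. An answer to $g_j$ is a pair of numbers. It is *valid* if they are within $s^{-1/2}$ of the means of $g_j$ under $S_k(\mathcal G)$ and $S_k(\mathcal G')$, respectively.

**Theorem 3.** *There is a constant $B$ such that the following holds for $k\ge B$ and $v\ge k^B$. There are a fixed distribution $\bar p$ and a random pair of graphs with at most $v$ nodes such that, for every learner with $ms\le D^{1/13}$, with probability at least $0.99$, the graphs are separated and the answers $(\bar p(g_j),\bar p(g_j))$ are all valid.*

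*Proof.* See Appendix C. ∎

These answers carry no information about the pair. On large graphs, learning the features from such averages still costs $2^{\Omega(k^2)}$.

### 3.4. Stochastic block models

In an SBM, each node independently joins a community according to a given probability vector. Edges are then drawn independently, with probabilities that depend on the communities of their endpoints. A uniformly sampled graphlet follows the same model on $k$ nodes. Let $\mathcal P(q,\beta)$ be the set of these laws on $\bar{\mathfrak H}$, over all SBMs with at most $q$ communities and edge probabilities in $[\beta,1-\beta]$.

Under such a law, every isomorphism type has probability at most $k!(1-\beta)^K$. For *every* pair in $\mathcal P(q,\beta)$, the graphlet kernel thus has
$$\mathrm{MMD}^2\le2\,k!\,(1-\beta)^K=e^{-\Omega(k^2)}.$$

**Theorem 4.** *Fix $\beta\in(0,1/4]$. There are constants $C_\beta,c>0$ such that the following holds for all large $k$ and $2\le q\le e^{k/\ln k}$.*

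1. *For the Gaussian kernel with $\sigma^2=\sqrt{\ln q\,\ln k/k}$, all $P,P'\in\mathcal P(q,\beta)$ with $\mathrm{TV}(P,P')\ge q^{-k}$ satisfy*
$$\mathrm{MMD}^2(P,P')\ge\exp\big(-C_\beta\,k^{3/2}\sqrt{\ln q\,\ln k}\big).$$
2. *If $q\ge k^3$, then for every kernel there are $P,P'\in\mathcal P(q,\beta)$ with $\mathrm{TV}(P,P')\ge q^{-k}$ and*
$$\mathrm{MMD}^2(P,P')\le\exp\big(-c\,k^{3/2}\sqrt{\ln q/\ln k}\big).$$

*Proof.* See Appendix D. ∎

When $\ln q=o(k/\ln k)$, replacing the isomorphism test by Gaussian features therefore increases the squared MMD by a factor $e^{\Omega(k^2)}$ on every such pair. No separation between the communities is assumed, and no lower bound on their sizes.

Part 1 is proved by analytic continuation, a method used for Littlewood-type polynomials [19] and population recovery [20]. The additional ingredient is a bound on a small fractional moment of a likelihood ratio under complex noise. Part 2 combines a parity twist with moment matching along hidden directions, an idea from lower bounds for mixture models [21, 22]. Table 1 summarizes the results.

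| Map | Graphs with at most $v$ nodes, $\mathrm{TV}\ge\frac12$ | $\mathcal P(q,\beta)$, $\mathrm{TV}\ge q^{-k}$ |
|---|---|---|
| $\varphi^{match}$ | $D^{-1+o(1)}$ | $e^{-\Theta(k^2)}$ |
| $\varphi_{OPU}$ | $0$ | $0$ |
| $\varphi_{Gs}$, best $\sigma$ | $D^{-1+o(1)}$ | $e^{-\tilde\Theta(k^{3/2}\sqrt{\log q})}$ |
| Best kernel | $D^{-1+o(1)}$ | $e^{-\tilde\Theta(k^{3/2}\sqrt{\log q})}$ |

**Table 1.** Worst-case $\mathrm{MMD}^2$ under uniform sampling, in the ranges of Theorems 1 and 4. The tilde hides powers of $\log k$. The mean of $\varphi_{OPU}$ depends only on graphlets of size 4, on which our pairs agree.

## 4. Conclusion

On arbitrary graphs, no feature map, optical or otherwise, substantially improves the worst-case margin of the graphlet kernel. On SBMs with edge probabilities bounded away from 0 and 1, Gaussian features lower the exponent from $k^2$ to about $k^{3/2}\sqrt{\log q}$, and no kernel does much better.

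The results are asymptotic in $k$, and do not contradict the good accuracy observed in [1] for small graphlets. Our lower bounds concern margins, square loss and statistical queries, and do not cover arbitrary decision rules. Two questions remain open: the best exponent in Theorem 3, and whether part 2 of Theorem 4 holds for pairs at constant total variation distance.

## References

[1] H. Ghanem, N. Keriven, N. Tremblay. Fast graph kernel with optical random features. arXiv:2010.08270.

[2] N. Shervashidze, S. V. N. Vishwanathan, T. Petri, K. Mehlhorn, K. Borgwardt. Efficient graphlet kernels for large graph comparison. AISTATS, 2009.

[3] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NIPS, 2007.

[4] A. Saade et al. Random projections through multiple optical scattering: approximating kernels at the speed of light. ICASSP, 2016.

[5] A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, A. Smola. A kernel two-sample test. JMLR, 2012.

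[6] T. Gärtner, P. Flach, S. Wrobel. On graph kernels: hardness results and efficient alternatives. COLT, 2003.

[7] N. Kriege, C. Morris, A. Rey, C. Sohler. A property testing framework for the theoretical expressivity of graph kernels. IJCAI, 2018.

[8] M. Kearns. Efficient noise-tolerant learning from statistical queries. J. ACM, 1998.

[9] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.

[10] P. Kamath, O. Montasser, N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. COLT, 2020.

[11] B. Kiani, T. Le, H. Lawrence, S. Jegelka, M. Weber. On the hardness of learning under symmetries. arXiv:2401.01869.

[12] F. Chung, R. Graham, R. Wilson. Quasi-random graphs. Combinatorica, 1989.

[13] V. Nýdl. Finite undirected graphs which are not reconstructible from their large cardinality subgraphs. Discrete Math., 1992.

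[14] J. Klusowski, Y. Wu. Estimating the number of connected components in a graph via subgraph sampling. arXiv:1801.04339.

[15] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica, 1992.

[16] R. M. Tanner. A recursive approach to low complexity codes. IEEE Trans. Inf. Theory, 1981.

[17] Q. Shi, J. Petterson, G. Dror, J. Langford, A. Smola, S. V. N. Vishwanathan. Hash kernels for structured data. JMLR, 2009.

[18] J. Acharya, C. Canonne, H. Tyagi. Inference under information constraints II: communication constraints and shared randomness. IEEE Trans. Inf. Theory, 2020.

[19] P. Borwein, T. Erdélyi. Littlewood-type problems on subarcs of the unit circle. Indiana Univ. Math. J., 1997.

[20] A. Moitra, M. Saks. A polynomial time algorithm for lossy population recovery. FOCS, 2013.

[21] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.

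[22] S. Chen, A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. STOC, 2019.

[23] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

## Appendix A. Proof of Theorem 1

Put $\eta=\varepsilon/50$ and $L=\min\{\log_2v,(k-1)/2\}$, so that $D=2^{kL}$. In Appendices A–C, $o(1)$ tends to zero as $B\to\infty$ with $\eta$ fixed, uniformly in $k$ and $v$. Since $L/\log k\to\infty$, every factor $k^{O(k)}$ is $D^{o(1)}$.

**Step 1: reduction to uniform sampling.** Let $\mathcal G$ be $n/2$-regular on $n\ge6k$ nodes. The RW sampler returns a tuple $x$ with probability $n^{-1}\sum(2/n)^{\text{length}}$. The sum is over the walks in $\mathcal G[x]$ that discover its nodes in order and stop on reaching the last one. This probability depends only on $n$ and $\mathcal G[x]$. It is at most $(3/n)^k$, because each new node is uniform among at least $n/2-k\ge n/3$ unvisited neighbors of the current node. Hence
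$$S_k(\mathcal G)(F)=\omega(F)\,S_k^{\rm unif}(\mathcal G)(F),\qquad 0\le\omega\le3^k,\tag{1}$$
where the function $\omega$ depends only on $n$ and $k$. The same holds at smaller graphlet sizes. For the uniform sampler, take $\omega=1$.

**Step 2: the construction.** Set
$$C=2^{\lfloor\eta^3L\rfloor},\quad d=\lfloor(1-4\eta)L\rfloor,\quad t=\lfloor(1-6\eta)k\rfloor,\quad \rho=\frac{2L}{k-1}\le1.$$
Let $\Gamma$ be a random graph on $C$ *colors*, containing each pair independently with probability $\rho$. For each edge $cc'\in\Gamma$, draw two independent uniform vectors $a_{cc'},a_{c'c}\in\mathbb F_2^d$.

Let $\mathcal R$ be a finite set with a symmetric function $R:\mathcal R^2\to\mathbb F_2$ that vanishes on the diagonal. Here $\mathcal R$ is a single point. A larger set is used only in Appendix B, where $L=(k-1)/2$, and the steps below cover that case too.

For $\tau\in\mathbb F_2^\Gamma$, the graph $\mathcal G_\tau$ has nodes $(c,u,r,z)\in[C]\times\mathbb F_2^d\times\mathcal R\times\mathbb F_2$. Its adjacency entry between $(c,u,r,z)$ and $(c',u',r',z')$ is, modulo 2,
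$$z+z'+\begin{cases}\tau_{cc'}+\langle u,a_{cc'}\rangle+\langle u',a_{c'c}\rangle&\text{if }cc'\in\Gamma,\\ R(r,r')&\text{if }c=c',\\0&\text{otherwise.}\end{cases}$$
There are no loops. For a given node and any $(c',u',r')$, exactly one value of $z'$ gives a neighbor. So (1) applies with $n=2^{d+1}C|\mathcal R|$. When $\mathcal R$ is a point, $n\le2^L\le v$.

Our pair is $\mathcal G_\tau,\mathcal G_{\tau'}$, where $\tau,\tau'$ are independent and uniform.

**Step 3: small graphlets do not depend on $\tau$.** For $M\subseteq\Gamma$, let $V(M)$ be the set of colors that $M$ touches, and let $\chi_M(\tau)=(-1)^{\sum_{e\in M}\tau_e}$. Define the Tanner code
$$\mathcal T=\Big\{M\subseteq\Gamma:\ \sum_{c':\,cc'\in M}a_{cc'}=0\ \text{ for every color }c\Big\}.$$

Fix a real function $g$ on graphlets. For a tuple $x$ of distinct nodes, expand
$$h_x(\tau):=(\omega g)(\mathcal G_\tau[x])=\sum_{M\subseteq\Gamma}\hat h_x(M)\chi_M(\tau).$$
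The coefficient $\hat h_x(M)$ vanishes unless every color of $V(M)$ occurs in $x$.

Choose $w_c\in\mathbb F_2^d$ for each color, and add $w_c$ to the $u$-coordinate of every node of $x$ with color $c$. This preserves the uniform law of $x$. Its effect on $\mathcal G_\tau[x]$ is the same as adding $\langle w_c,a_{cc'}\rangle+\langle w_{c'},a_{c'c}\rangle$ to each $\tau_{cc'}$. Averaging over $(w_c)$ removes exactly the characters outside $\mathcal T$. Thus, with $x$ uniform,
$$S_k(\mathcal G_\tau)(g)=\sum_{M\in\mathcal T}\chi_M(\tau)\,\mathbb E_x\hat h_x(M).\tag{2}$$

Call $(\Gamma,a)$ *good* if every nonempty $M\in\mathcal T$ has $|V(M)|>t$. In that case, the analogue of (2) at any size $j\le t$ contains only the term $M=\emptyset$. This gives property 2.

We check that $(\Gamma,a)$ is good with probability $1-o(1)$. A set of $j\le t$ colors spans on average $\rho\binom j2\le(1-6\eta)jL$ edges. By Bernstein's inequality, it spans more than $(1-5\eta)jL$ edges with probability at most $e^{-\eta^2jL/3}$. Given $\Gamma$, a set $M$ that touches exactly these colors lies in $\mathcal T$ with probability $2^{-dj}$. The failure probability is therefore at most
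$$\sum_{j\ge2}C^j\Big(e^{-\eta^2jL/3}+2^{(1-5\eta)jL-dj}\Big)=o(1).$$

**Step 4: the graphs are separated.** This step uses only the following two properties of $C$ and $d$:
$$C\ge2^{\eta^3L-1},\qquad 2^dC\le2^{(1-4\eta+\eta^3)L}.\tag{3}$$
Call $x$ *typical* if it has at least $(1-\eta)k$ distinct colors and these span at least $(1-3\eta)kL$ edges of $\Gamma$.

Given the earlier nodes, each node of a uniform tuple repeats a color with probability at most $k/C$. So the first condition fails with probability at most $2^k(k/C)^{\eta k}$. When it holds, the number of spanned edges is binomial with mean between $(1-2\eta)kL$ and $kL$. The second condition then fails with probability at most $e^{-\eta^2kL/2}$. Overall, $x$ is atypical with probability at most $D^{-\eta^4+o(1)}$.

Let $\mathcal A$ be the set of graphlets isomorphic to $\mathcal G_{\tau'}[x]$ for some typical $x$. The graphlet $\mathcal G_{\tau'}[x]$ is determined by the coordinates $(c,u,z)$ of its nodes and by the values of $R$ on pairs of equal color. These values matter only when $\mathcal R$ is not a point. In that case $L=(k-1)/2$, and there are at most $\eta k(\eta k+1)/2\le2\eta^2kL$ such pairs. Hence
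$$|\mathcal A|\le k!\,(2^{d+1}C)^kD^{2\eta^2}\le D^{1-3.5\eta}.$$

The set $\mathcal A$ does not depend on $\tau$. For typical $x$ and uniform $\tau$, the graphlet $\mathcal G_\tau[x]$ takes each value with probability at most $D^{-1+3\eta}$. It therefore lies in $\mathcal A$ with probability at most $D^{-\eta/2}$. Adding the atypical tuples gives
$$\mathbb E\big[S_k^{\rm unif}(\mathcal G_\tau)(\mathcal A)+S_k^{\rm unif}(\mathcal G_{\tau'})(\mathcal A^c)\big]\le D^{-\eta^4+o(1)}.$$
By Markov's inequality, the quantity in brackets is at most $(3k)^{-k}$ with probability $1-o(1)$. By (1), the graphs are then separated for both samplers.

**Step 5: no fixed function sees the difference.** Let $\Delta(g)=S_k(\mathcal G_\tau)(g)-S_k(\mathcal G_{\tau'})(g)$. By (2), orthogonality and Jensen's inequality,
$$1_{\rm good}\,\mathbb E_{\tau,\tau'}\Delta(g)^2\le2\,\mathbb E_x\sum_{|V(M)|>t}1_{M\in\mathcal T}\,\hat h_x(M)^2.$$

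Fix $\Gamma$, $x$ and $M$ such that $|V(M)|>t$ and all colors of $V(M)$ occur in $x$. Let $U$ be the set of colors of $V(M)$ that occur exactly once in $x$. Since $|U|+2(|V(M)|-|U|)\le k$, we have $|U|\ge2t-k$.

For $c\in U$, changing the vectors $(a_{cc'})_{c'}$ only translates the argument of $h_x$, because $x$ has a single node of color $c$. Thus $\hat h_x(M)^2$ does not depend on these vectors. They satisfy the equations of $\mathcal T$ at all colors of $U$ with probability $2^{-d|U|}\le2^{-d(2t-k)}\le D^{-1+16\eta}$. Averaging over $(\Gamma,a)$ and using Parseval's identity, we obtain
$$\mathbb E\big[1_{\rm good}\,\Delta(g)^2\big]\le2D^{-1+16\eta}\;\mathbb E\big[h_x(\tau)^2\,1_{\{x\text{ has more than }t\text{ colors}\}}\big].\tag{4}$$

Finally, write $\kappa(F,F')=\sum_jg_j(F)g_j(F')$. Then $\sum_jg_j^2\le1$ and $\mathrm{MMD}^2=\sum_j\Delta(g_j)^2$. By (4),
$$\mathbb E[1_{\rm good}\,\mathrm{MMD}^2]\le2\cdot9^kD^{-1+16\eta}.$$
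The outcome is good and separated with probability at least $1/2$. Some such outcome therefore has $\mathrm{MMD}^2\le D^{-1+\varepsilon}$. ∎

## Appendix B. Proof of Theorem 2

**Step 1: part 1.** Use the construction of Appendix A with $L=(k-1)/2$. Then $D=\bar N_k$ and $\Gamma$ is complete. Take
$$\mathcal R=[k]\times\mathbb F_2^k,\qquad R\big((i,b),(i',b')\big)=b_{i'}+b'_i.$$
The graphs have at most $2^Lk2^k\le4^k$ nodes. Let $\nu$ be the measure $\nu(F)=2^{-K}\omega(F)$.

Consider the tuples in which, for every $i$, the $i$th node has color 1 and an $r$-coordinate of the form $(i,\cdot)$. Their nodes are distinct, and they form a fraction $(Ck)^{-k}$ of all $n^k$ tuples. They induce all graphlets equally often. Hence
$$S_k(\mathcal G_\tau)\ge(Ck)^{-k}\nu.\tag{5}$$

If $x$ has more than $t$ colors and $\tau$ is uniform, then $\mathcal G_\tau[x]$ takes each value with probability at most $2^{-\binom t2}\le D^{12\eta}2^{-K}$. So (4) gives
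$$\mathbb E[1_{\rm good}\,\Delta(g)^2]\le2\cdot3^kD^{-1+28\eta}\,\nu(g^2).\tag{6}$$

Fix $\varphi$. Let $(g_j)$ be an orthonormal basis, in $L^2(\nu)$, of the span of its coordinates and the constants. It has at most $m+1$ elements. Given $\mathbf w$, let $g$ be $\mathbf w^T\varphi$ minus its mean under $S_k(\mathcal G_\tau)$. Both graphlet laws vanish wherever $\nu$ does. By Cauchy–Schwarz and (5),
$$\Delta(g)^2\le\nu(g^2)\sum_j\Delta(g_j)^2\le(Ck)^k\,s\operatorname{Var}(\mathbf w^T\hat{\mathbf f}_{\mathcal G_\tau})\sum_j\Delta(g_j)^2.$$
Thus $J/s\le(Ck)^k\sum_j\Delta(g_j)^2$, and (6) yields $\mathbb E[1_{\rm good}\,J/s]\le(m+1)D^{-1+29\eta}$.

The ratio $J/s$ does not depend on $s$. Average over $\varphi$, and select a good and separated outcome as in Appendix A.

**Step 2: part 2.** Split $\bar{\mathfrak H}$ into $m$ cells of equal size according to the first $\log_2m$ adjacency bits. Let $\xi(F)\in\{\pm1\}$ be 4-wise independent uniform signs, obtained from one bit of a random polynomial of degree at most 3 over $\mathbb F_{2^K}$. Set $\varphi(F)=\xi(F)\mathbf e_j$ when $F$ lies in cell $j$.

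Let $\delta$ be the difference of the two distributions, and $\delta_j$ its restriction to cell $j$. Put
$$Z_j=\delta_j(\xi),\qquad Y=\sum_j|Z_j|,\qquad Y_0=\sum_j\|\delta_j\|_2.$$
By Cauchy–Schwarz, $Y_0\ge\sqrt{m/\bar N_k}$. We have $\mathbb EZ_j^2=\|\delta_j\|_2^2$ and $\mathbb EZ_j^4\le3\|\delta_j\|_2^4$. Hölder's inequality gives $\mathbb EY\ge Y_0/\sqrt3$, and Minkowski's inequality gives $\mathbb EY^2\le Y_0^2$. By the Paley–Zygmund inequality, $Y^2\ge m/(12\bar N_k)$ with probability at least $1/12$.

Let $w_j\in\{\pm1\}$ be the sign of $Z_j$. Then $\mathbf w^T\varphi$ takes values $\pm1$, and its two means differ by $Y$. So $J\ge sY^2/2$. By Hoeffding's inequality, thresholding at the midpoint of the means has error at most $e^{-sY^2/8}$. ∎

## Appendix C. Proof of Theorem 3

Use the construction of Appendix A with $\mathcal R$ a point, the same $L$ and $\rho$, and
$$\eta=10^{-3},\quad C=2^{\lfloor L/4\rfloor},\quad d=\lfloor(3/4-4\eta)L\rfloor,\quad t=\lfloor k/3\rfloor.$$
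For $j\le t$ we have $(1+\rho)^{\binom j2}\le e^{jL/3}\le2^{0.481jL}$. The expected number of nonempty $M\in\mathcal T$ with $|V(M)|\le t$ is thus at most
$$\sum_{j=2}^tC^j(1+\rho)^{\binom j2}2^{-dj}\le\sum_{j\ge2}2^{j(1-0.015L)}=o(1).$$
Condition (3) holds, and the graphs have at most $v$ nodes. We can therefore fix a good $(\Gamma,a)$ for which the pair is separated with probability $1-o(1)$ over $\tau,\tau'$. Set $\bar p=\mathbb E_\tau S_k(\mathcal G_\tau)$.

A given set of $j$ colors occurs in a uniform tuple with probability at most $(2k/C)^j$. Since $\hat h_x(M)=0$ unless $V(M)$ occurs in $x$, Cauchy–Schwarz gives
$$\big(\mathbb E_x\hat h_x(M)\big)^2\le(2k/C)^{|V(M)|}\,\mathbb E_x\hat h_x(M)^2.$$
By (2) and Parseval's identity, every $g$ with $|g|\le1$ satisfies
$$\mathbb E_\tau\big(S_k(\mathcal G_\tau)(g)-\bar p(g)\big)^2\le9^k(2k/C)^t=D^{-1/12+o(1)}.$$

When the learner receives the answers $(\bar p(g_j),\bar p(g_j))$, its queries are independent of $\tau,\tau'$. By Chebyshev's inequality and a union bound, some answer is invalid with probability at most $2msD^{-1/12+o(1)}=o(1)$. ∎

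## Appendix D. Proof of Theorem 4

Steps 1–4 prove part 1, and Steps 5–7 prove part 2. Notation introduced in the earlier appendices is not used here.

**Step 1: a scalar inequality.** Let $0<\alpha\le1/2$, and let $z=x+iy$ satisfy $0\le x\le1$ and $|y|\le\sqrt{1-\alpha}\,x(1-x)$. We claim that
$$|1+z\xi|^\alpha\le1+\alpha x\xi\qquad\text{for all real }\xi\ge-1.\tag{7}$$
Put $\lambda=x\xi$. If $\xi\ge0$, Taylor's formula gives
$$|1+z\xi|^2\le1+2\lambda+(2-\alpha)\lambda^2\le(1+\alpha\lambda)^{2/\alpha}.$$
If $\xi<0$, then $1-x\le1+\lambda$, so $|1+z\xi|^2\le(1+\lambda)^2\big(1+(1-\alpha)\lambda^2\big)$. The case $\lambda=-1$ is immediate. Otherwise, (7) follows from
$$\frac{\ln(1+\alpha\lambda)}\alpha-\ln(1+\lambda)=\sum_{j\ge2}\frac{1-\alpha^{j-1}}j|\lambda|^j\ge\frac{1-\alpha}2\lambda^2.$$

**Step 2: a reference component.** Take $\alpha=1/\ln k$ and $M=2q^k$. Conditioning on the communities of the $k$ nodes gives
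$$\delta:=P-P'=\sum_jc_jp_j.$$
There are at most $M$ terms, $|c_j|\le1$, and $\mu:=\sum_j|c_j|p_j=P+P'$. Each $p_j=\bigotimes_ep_{je}$ is a product law over the $K$ pairs of nodes.

Let $E=\{F:|\delta(F)|\ge\mu(F)/M\}$. Since $4/M\le\|\delta\|_1\le\mu(E)+2/M$, some index $l$ has $|c_l|p_l(E)\ge M^{-2}$. Put $\nu=p_l$ and $\xi_{je}=p_{je}/p_{le}-1$. Each $\xi_{je}$ has mean zero under $\nu$, and $\xi_{je}\ge-(1-\beta)$. For complex $z$, define
$$\psi_F(z)=\sum_jc_j\prod_e\big(1+z\,\xi_{je}(F_e)\big),\qquad U(z)=\mathbb E_{F\sim\nu}|\psi_F(z)|^\alpha.$$
We have $\psi_F(1)=\delta(F)/\nu(F)$, whose modulus is at least $|c_l|/M$ on $E$. Hence
$$U(1)\ge M^{-3}.\tag{8}$$

Let $\theta_e=p_{le}(1)$ and $\chi_e=(F_e-\theta_e)/\sqrt{\theta_e(1-\theta_e)}$. The products $\chi_H=\prod_{e\in H}\chi_e$ are orthonormal under $\nu$, and $\psi_F(z)=\sum_Hz^{|H|}\delta(\chi_H)\chi_H(F)$. Put $r^2=\beta\sigma^2/2$. By Jensen's inequality,
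$$U(z)\le Q^{\alpha/2}\quad\text{for }|z|\le r,\qquad\text{where }Q=\sum_Hr^{2|H|}\delta(\chi_H)^2.\tag{9}$$
Note that $Q>0$, since $\delta\ne0$.

**Step 3: analytic continuation.** Let $\gamma=(1-\alpha)/2$. For $\operatorname{Re}w\ge0$, set
$$z(w)=\frac1{1-\beta}\cdot\frac{w^\gamma}{1+w^\gamma}.$$
Write $(1-\beta)z(w)=x+iy$. Then $w^\gamma$ is a positive multiple of $x-x^2-y^2+iy$, and $|\arg w^\gamma|\le(1-\alpha)\pi/4$. Since $\tan((1-\alpha)\pi/4)\le1-\alpha$, the point $x+iy$ satisfies the hypothesis of Step 1.

Apply (7) to $\xi_{je}/(1-\beta)$ and take expectations. This gives $\mathbb E_\nu|1+z(w)\xi_{je}|^\alpha\le1$. By independence of the edges and subadditivity of $|\cdot|^\alpha$,
$$U(z(w))\le M\qquad\text{for }\operatorname{Re}w\ge0.\tag{10}$$

We use two standard facts [23].

- The logarithm of a finite sum $\sum|f_j|^\alpha$, with each $f_j$ holomorphic, is subharmonic.
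- Suppose $u\le A$ is subharmonic on the right half-plane and upper semicontinuous on its closure, and $u\le A'$ on the segment $[-ia,ia]$. Then, for real $w_1>0$, we have $u(w_1)\le(1-h)A+hA'$, where $h=\frac2\pi\arctan(a/w_1)$.

Take $u(w)=\ln U(z(w))$, $w_1=((1-\beta)/\beta)^{1/\gamma}$ and $a=((1-\beta)r)^{1/\gamma}$. Then $z(w_1)=1$, and $|z(w)|\le r$ on the segment. Moreover, $1/\gamma\le2+4\alpha$, and $\sigma^2\ge k^{-1/2}$ implies $\sigma^{4\alpha}\ge e^{-1}$. Therefore
$$h\ge\tfrac12(\beta r)^{1/\gamma}\ge c_\beta\,\sigma^2$$
for some $c_\beta>0$. By (8)–(10), $-3\ln M\le\ln M+\frac{h\alpha}2\ln Q$. This gives
$$\ln Q\ge-\frac{8\ln M\,\ln k}{c_\beta\,\sigma^2}.\tag{11}$$

**Step 4: comparison with the Gaussian kernel.** Regard $\chi_e$ as a vector in $\mathbb R^2$, and let $\mathbf 1=(1,1)^T$. Then
$$Q=\delta^T\bigotimes_e\big(\mathbf 1\mathbf 1^T+r^2\chi_e\chi_e^T\big)\,\delta.$$
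The matrix of the Gaussian kernel is $e^{-\sigma^2K}\big(\mathbf 1\mathbf 1^T+(e^{\sigma^2}-1)I\big)^{\otimes K}$. We have $r^2\|\chi_e\|^2\le2r^2/\beta=\sigma^2\le e^{\sigma^2}-1$, and tensor products preserve the order on positive semidefinite matrices. Hence $\mathrm{MMD}^2\ge e^{-\sigma^2K}Q$.

With (11), this gives
$$-\ln\mathrm{MMD}^2\le\sigma^2K+O_\beta\big(k\ln q\,\ln k/\sigma^2\big).$$
Our choice of $\sigma$ proves part 1.

**Step 5: two hard models.** Put
$$d=\lfloor\ln q/\ln k\rfloor-2,\qquad \ell=\lfloor k/(8d)\rfloor,\qquad n=\lfloor\sqrt{\ell/70}\rfloor.$$
For large $k$ we have $d\ge\ln q/(4\ln k)$, $1\le n<k$ and $dn=\Omega(\sqrt{kd})$.

A community is a triple $(c,w,u)$ with independent coordinates. The color $c\in\mathbb Z_k$ and the sign $w\in\{\pm1\}$ are uniform, and $u_1,\dots,u_d$ are binomial with parameters $(n,1/2)$. There are $2k(n+1)^d\le q$ communities.

Let $Z$ be the cycle formed by the pairs $\{c,c+1\}$. With $k'=\lfloor k/3\rfloor$, let
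$$A=\{2,4,\dots,2k'\}\cup\{2k'+3\}.$$
This set has at least $k/3$ elements and contains no edge of $Z$. Its cyclic gaps are $2,\dots,2,3$, followed by one larger gap. So the only automorphism of $Z$ that preserves $A$ is the identity.

To each $(c,i)\in A\times[d]$, assign a group $\Lambda_{ci}$ of $\ell$ pairs inside $A$ that contain $c$, with all groups disjoint. This is possible because the pairs in $A$ can be oriented so that every outdegree is at least $\lfloor(|A|-1)/2\rfloor\ge d\ell$. Let $\Lambda$ be the union of the groups.

Draw an independent uniform sign $b_e$ for each pair $e$ of colors. Encode edges and non-edges by $+1$ and $-1$. In the model $P$, the variable between communities $(c,w,u)$ and $(c',w',u')$, with $e=\{c,c'\}$, has mean

- $\frac12b_e\,ww'(-1)^{u_1+\dots+u_d}$, if $c'=c+1$ and $c\in A$;
- $\frac12b_e\,ww'$, if $c'=c+1$ and $c\notin A$;
- $b_e\,u_i/(2n)$, if $e\in\Lambda_{ci}$.

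Extend these rules by symmetry, and let all other means be zero. The model $P'$ is the same with $b_{\{0,1\}}$ negated. All edge probabilities lie in $[1/4,3/4]$.

**Step 6: the MMD is small.** Condition on the colors of the $k$ nodes. If some color $c^*\in\{1,\dots,k\}$ is absent, negating $w$ on the colors $1,\dots,c^*-1$ turns one model into the other. Consequently,
$$P-P'=k^{-k}\sum_\pi\delta_\pi,$$
where $\pi$ ranges over the bijective colorings and $\delta_\pi$ is the difference of the conditional laws. Identify the nodes with $\mathbb Z_k$, so that $\pi$ is a permutation.

Let $X_e$ be the edge variables and $X^H=\prod_{e\in H}X_e$. For $\delta_{\rm id}(X^H)$ to be nonzero, we need $\{0,1\}\in H\subseteq Z\cup\Lambda$. Averaging over the signs $w$ then forces $Z\subseteq H$. In that case,
$$\delta_{\rm id}(X^H)=2^{1-k}\prod_{e\in H}b_e\prod_{(c,i)}\mathbb E\Big[(-1)^{u_i}\Big(\frac{u_i}{2n}\Big)^{|H\cap\Lambda_{ci}|}\Big].$$
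Each expectation is a multiple of the $n$th finite difference of a polynomial of degree $|H\cap\Lambda_{ci}|$. It vanishes unless this degree is at least $n$, and then its modulus is at most $2^{-n}$.

Call $H$ *admissible* if $Z\subseteq H\subseteq Z\cup\Lambda$ and $H$ has at least $n$ pairs in every group. We have shown that
$$\delta_\pi(X^H)=m_{\pi H}\prod_{e\in\pi H}b_e,$$
where $m_H$ does not depend on $b$, vanishes unless $H$ is admissible, and satisfies $|m_H|\le2^{-|A|dn}$.

Expand a function as $g=\sum_H\hat g(H)X^H$. Distinct products of the signs $b_e$ are orthogonal, so
$$\mathbb E_b\,\delta_\pi(g)^2\le4^{-|A|dn}\sum_H\hat g(H)^2=4^{-|A|dn}\,2^{-K}\sum_Fg(F)^2.$$
Since $k!\le k^k$, the same bound holds for $P-P'$ by convexity. Write $\kappa(F,F')=\sum_jg_j(F)g_j(F')$ and sum over $j$. Some choice of $b$ then has
$$\mathrm{MMD}^2(P,P')\le4^{-|A|dn}\le\exp\big(-c\,k^{3/2}\sqrt{\ln q/\ln k}\big).$$

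**Step 7: the total variation is at least $q^{-k}$.** Fix any $b$. Let $\hat u_{ci}$ be an integer nearest to $\frac{2n}\ell\sum_{e\in\Lambda_{ci}}b_eX_e$, and define the $\pm1$-valued test
$$g=\prod_{e\in Z}b_eX_e\prod_{(c,i)}(-1)^{\hat u_{ci}}.$$
Its expansion contains only sets $H$ with $Z\subseteq H\subseteq Z\cup\Lambda$.

Suppose that $\pi H$ is admissible for such an $H$. The nodes of degree at least 3 form exactly $A$ in $\pi H$, and a subset of $A$ in $H$. So $\pi$ preserves $A$. In both graphs, the edges with an endpoint outside $A$ form exactly $Z$. So $\pi$ also preserves $Z$, and it is the identity. Hence $(P-P')(g)=k^{-k}\delta_{\rm id}(g)$.

Under the identity coloring, let $u_{ci}$ be the $i$th binomial coordinate of node $c$. By Hoeffding's inequality, $\hat u_{ci}\ne u_{ci}$ with probability at most $2e^{-\ell/(32n^2)}\le1/4$. By independence,
$$\delta_{\rm id}(g)=2^{1-k}\prod_{(c,i)}\mathbb E(-1)^{u_{ci}+\hat u_{ci}}\ge2^{1-k-kd}.$$
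Therefore $\mathrm{TV}(P,P')\ge\frac12(P-P')(g)\ge(2k\,2^d)^{-k}\ge q^{-k}$, which completes the proof. ∎
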